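# Sharp error exponents for composed systems of variational inequalities without a common solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized extragradient method of Ceng, Wong and Latif composes the fixed point mappings of two systems of variational inequalities on a closed convex set $C$, and its analysis requires the systems to share a solution. This article asks what the composition computes when they do not. We assume that the four mappings are Lipschitz continuous and that their sum, weighted by the step sizes, is strongly monotone. When all step sizes are multiplied by $\varepsilon\to0$, the fixed points of the composition approach the solution of the variational inequality for that sum with error $o(\varepsilon^{1/2})$. No better general rate holds, even for cones in $\mathbf R^3$. On a spectrahedron described by $k\times k$ matrices the error is $O(\varepsilon^{2^{k-1}/(2^k-1)})$, and this exponent is attained for every $k\ge2$. On spectrahedra, first order accuracy for all splittings of the sum is characterized by the closedness of one cone. On the positive semidefinite cone of any order $k\geq2$ the sharp exponent is $2/3$, and we find the coefficient of $\varepsilon^{2/3}$ when the sum is differentiable at the solution.

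**Mathematics Subject Classification (2020):** Primary 49J40; Secondary 65K15; 47H09; 90C22.

**Keywords:** systems of variational inequalities, inconsistent problems, incremental projection method, spectrahedra, facial reduction

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto it. The variational inequality for a mapping $V:C\to H$ asks for $x^*\in C$ with

$$\langle Vx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

For two mappings $A_1,A_2:C\to H$ and step sizes $\lambda_1,\lambda_2>0$, Ceng, Wang and Yao [2] studied the pairs $(\bar x,\bar y)\in C\times C$ satisfying

$$\begin{cases}\langle\lambda_1A_1\bar y+\bar x-\bar y,x-\bar x\rangle\ge0,&\forall x\in C,\\ \langle\lambda_2A_2\bar x+\bar y-\bar x,x-\bar y\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.2}$$

They showed that the first components form the fixed point set $\Gamma$ of $G=P_C(I-\lambda_1A_1)P_C(I-\lambda_2A_2)$. Ceng, Wong and Latif [1] added a second system, with mapping $F=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2)$ and fixed point set $\Gamma_0$. Given a strict pseudocontraction $S$ and a contraction $Q$ on $C$, they introduced the scheme

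$$\begin{cases}y_n=\alpha_nQx_n+(1-\alpha_n)GFx_n,\\ x_{n+1}=\beta_nx_n+\gamma_nGFx_n+\delta_nSy_n,\end{cases}\tag{1.3}$$

whose coefficients lie in $[0,1]$ and satisfy $\beta_n+\gamma_n+\delta_n=1$. For bounded $C$, inverse strongly monotone $A_i,B_i$ and suitable parameters, [1, Theorem 3.1] gives strong convergence to a point of $\operatorname{Fix}(S)\cap\Gamma\cap\Gamma_0$, provided that this set is nonempty.

That proviso is restrictive. If $A_1$ and $B_1$ are also strongly monotone, then $\Gamma$ and $\Gamma_0$ are single points with no reason to coincide. To isolate the interaction of the two systems, take $S=I$. The scheme then still converges, to the fixed point of $GF$ (Corollary 3.1). For small steps this point is near the solution of (1.1) for

$$V=\lambda_1A_1+\lambda_2A_2+\mu_1B_1+\mu_2B_2.\tag{1.4}$$

*How near is it, and what property of $C$ decides this?*

We treat any number $m\geq2$ of steps under the following assumption.

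**(H)** The mappings $V_1,\dots,V_m:C\to H$ are Lipschitz continuous, and $V=\sum_iV_i$ is strongly monotone with constant $\sigma>0$.

Let $x^*$ be the solution of (1.1), put

$$T_\varepsilon=P_C(I-\varepsilon V_m)\cdots P_C(I-\varepsilon V_1),$$

and let $\bar x_\varepsilon$ denote any fixed point of $T_\varepsilon$. For $(V_1,\dots,V_4)=(\mu_2B_2,\mu_1B_1,\lambda_2A_2,\lambda_1A_1)$, the mapping $T_\varepsilon$ is $GF$ with all step sizes multiplied by $\varepsilon$. The case $m=2$ is the single system (1.2).

Compositions with vanishing steps were studied qualitatively by Passty [4] and by Baillon, Combettes and Cominetti [5]; see [6] for a failure of convergence when the limiting problem has many solutions. For gradients, iterating $T_\varepsilon$ is the incremental projected gradient method, and the analysis of Nedić and Bertsekas [7] gives an error $O(\varepsilon^{1/2})$. The error is $O(\varepsilon)$ for smooth problems without constraints [8, 9], and also when one projects only once per pass [10]. The latter method evaluates the mappings outside $C$, which the setting of [1] does not permit. With a projection after every step, $O(\varepsilon^{1/2})$ is the best bound that we know of for general sets, for spectrahedra, or for the semidefinite cone.

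Define

$$\theta_\ell=\frac{2^\ell}{2^{\ell+1}-1},\qquad\text{so that}\quad \theta_0,\theta_1,\theta_2,\theta_3,\ldots=1,\tfrac23,\tfrac47,\tfrac8{15},\ldots$$

Under (H), our results are as follows.

(a) On every $C$ the error is $o(\varepsilon^{1/2})$. No prescribed rate of this kind holds for all cones in $\mathbf R^3$.

(b) On a spectrahedron of order $k$ the error is $O(\varepsilon^{\theta_\ell})$, where the integer $\ell\le k-1$ depends only on $C$, $x^*$ and $Vx^*$. One has $\ell=0$ on polyhedra and $\ell\le1$ on semidefinite cones. We also characterize when the error on a spectrahedron is $O(\varepsilon)$ for all splittings.

(c) Each exponent $\theta_\ell$ with $\ell\ge1$ is attained on a spectrahedron of order $\ell+1$. In that example, every ordering of the mappings and every nonsummable sequence of step sizes in $(0,1]$ leaves an error of order at least $N^{-\theta_\ell}$ after $N$ steps, for all large $N$.

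(d) On the semidefinite cone, if $V$ is differentiable at $x^*$, then $\varepsilon^{-2/3}(\bar x_\varepsilon-x^*)$ converges and we identify the limit. It is a matrix cube root when the derivative is a multiple of the identity.

Several tools come from earlier work. The integer $\ell$ counts facial reduction steps [11] on the normal cone. It is a variant of Sturm's singularity degree [12] and of the tangential depth of Roshchina and Tunçel [13]. The cones in (c) are a homogeneous form of Khachiyan's example; see [14]. Describing a cycle by a dual problem follows the approach taken for two resolvents in [15], and the first term of (3.13) below is the usual curvature term of semidefinite programming [16].

## 2. Preliminaries

The letter $c$ denotes positive constants that depend only on the data and may change from line to line. For a convex cone $K$, let $K^*=\{y:\langle y,x\rangle\ge0\ \forall x\in K\}$. The tangent cone $\operatorname{Tan}(C,x)$ is the closure of $\bigcup_{t>0}t(C-x)$. We use the inequality

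$$\langle P_Cv-v,P_Cv-x\rangle\le0,\quad\forall x\in C,\tag{2.1}$$

and its consequence for a closed convex cone $K$,

$$P_Kv-v\in K^*,\qquad\langle P_Kv-v,P_Kv\rangle=0.\tag{2.2}$$

The first two lemmas are classical.

**Lemma 2.1.** (cf. [3]) *Problem* (1.1) *has exactly one solution when $V$ is Lipschitz continuous and strongly monotone.*

**Lemma 2.2.** [17, Corollaries 9.1.3 and 19.3.2] *In finite dimensions, the sum of a closed convex cone $K$ and a subspace $\Delta$ is closed if $K$ is polyhedral or $K\cap\Delta$ is a subspace.*

Let $\mathbf S^k$ be the space of real symmetric $k\times k$ matrices with the trace inner product, and $\mathbf S^k_+$ its positive semidefinite cone. A *spectrahedron of order $k$* is a set

$$C=\{x\in\mathcal E:\mathcal A(x)\succeq0\},$$

where $\mathcal E\subset\mathbf R^d$ is an affine subspace and $\mathcal A:\mathcal E\to\mathbf S^k$ is affine. The next fact is standard, and we include its proof.

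**Lemma 2.3.** *For such a set and $x\in C$, the cone $\operatorname{Tan}(C,x)$ is a spectrahedron of order at most $k-\operatorname{rank}\mathcal A(x)$, given by a linear mapping on a subspace. Moreover, for a constant $c$ depending on $C$ and $x$,*

$$\operatorname{dist}(x+v,C)\le\operatorname{dist}(v,\operatorname{Tan}(C,x))+c\|v\|^2,\quad\forall v\in\mathbf R^d.\tag{2.3}$$

*Proof.* Replace $\mathcal E$ by the affine hull of $C$, and take $x^\circ$ in the relative interior of $C$. If $\mathcal A(x^\circ)y=0$, the affine function $y^\top\mathcal A(\cdot)y$ is nonnegative on $C$ and zero at $x^\circ$, so it vanishes on $C$. Hence $\mathcal A(\cdot)y=0$ on $\mathcal E$. After removing this common kernel we may assume $\mathcal A(x^\circ)\succ0$.

Let $K$ consist of those $v\in\mathcal E-x$ for which the quadratic form $\mathcal A(x+v)-\mathcal A(x)$ is nonnegative on $\ker\mathcal A(x)$. Clearly $\operatorname{Tan}(C,x)\subset K$. Write $y=y'+y''$ with $y'$ in the range and $y''$ in the kernel of $\mathcal A(x)$. There are $a,b>0$ such that, for small $v\in K$,

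$$y^\top\mathcal A(x+v)y\ge a\|y'\|^2-b\|v\|\|y'\|\|y''\|\ge-c\|v\|^2\|y\|^2.$$

Thus $(1-t)(x+v)+tx^\circ\in C$ for some $t=O(\|v\|^2)$, and $\operatorname{dist}(x+v,C)\le c\|v\|^2$. This extends to all $v\in K$ because the distance never exceeds $\|v\|$. It follows that $K=\operatorname{Tan}(C,x)$. Applying the estimate to $P_Kv$ gives (2.3). □

Under (H), put

$$g=Vx^*,\qquad K_0=\operatorname{Tan}(C,x^*),\qquad L_j=K_j\cap g^\perp,\qquad K_{j+1}=\overline{K_j-L_j}.$$

By (1.1), $g\in K_j^*$ for all $j$. In finite dimensions choose $f_{j+1}$ in the relative interior of $L_j$. For $f\in L_j$ we have $tf_{j+1}-f\in L_j$ when $t$ is large, and therefore

$$K_{j+1}=\operatorname{Tan}(K_j,f_{j+1}).\tag{2.4}$$

The *depth* $\ell$ is the first index $j$ for which $K_j$ is polyhedral or $L_j$ is a subspace.

**Lemma 2.4.** *Let $C\subset\mathbf R^d$ be a spectrahedron of order $k\geq1$, with $d\ge2$.*

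*(a) $\ell\le\min\{k-1,d-2\}$.*

*(b) $\ell=0$ if $C$ is polyhedral or $g$ lies in the relative interior of $K_0^*$.*

*(c) If $C=\mathbf S^k_+$, then $L_1$ is a subspace, and so $\ell\le1$.*

*Proof.* If $L_j$ is not a subspace, then $-f_{j+1}\notin K_j$. Hence $K_{j+1}$ has a larger lineality space than $K_j$ and, by (2.4) and Lemma 2.3, a description of smaller order. A spectrahedral cone is polyhedral if its order is at most one or its lineality space has codimension at most two. This proves (a). In the second case of (b), $L_0$ is the lineality space of $K_0$; the first case is clear.

For (c), we have $g\succeq0$ and $gx^*=0$. Write matrices in blocks numbered $1,2,3$ according to

$$\mathbf R^k=\operatorname{ran}x^*\oplus(\ker x^*\cap\ker g)\oplus\operatorname{ran}g.\tag{2.5}$$

By the proof of Lemma 2.3, $K_0$ consists of the matrices that are positive semidefinite on the last two summands together. Hence

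$$L_0=\{Z:Z_{22}\succeq0,\ Z_{23}=0,\ Z_{33}=0\},\qquad K_1=\{Z:Z_{33}\succeq0\},\tag{2.6}$$

and $L_1=\{Z:Z_{33}=0\}$. □

## 3. Sharp error theorems

The points visited in one pass from $\bar x_\varepsilon$ form a closed polygon of size $O(\varepsilon)$. We first construct a model for this polygon. We then bound the error by the distance through which the model must slide, orthogonally to $g$, before it nearly fits into $C$. Put $\Delta=\{(v,\dots,v)\in H^m:v\perp g\}$.

**Lemma 3.1.** *Under* (H) *there are $w_1,\dots,w_m\in K_0^*$ and $p_0,\dots,p_m\in H$, with $p_m=p_0$, such that*

$$\sum_iw_i=g,\qquad p_i-p_{i-1}=w_i-V_ix^*,\qquad\sum_i\langle w_i,p_i\rangle=0,\tag{3.1}$$

$$p=(p_1,\dots,p_m)\in\overline{K_0^m+\Delta}.\tag{3.2}$$

*The $w_i$ are unique, and the $p_i$ are unique up to a common translation orthogonal to $g$.*

*Proof.* The set $\mathcal W=\{w\in(K_0^*)^m:\sum_iw_i=g\}$ is nonempty, closed and convex. For $w\in\mathcal W$ put $p_i(w)=\sum_{j\le i}(w_j-V_jx^*)$, so that $p_0(w)=p_m(w)=0$. If $w,w'\in\mathcal W$ and $q_i=p_i(w)-p_i(w')$, then

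$$\langle p(w)-p(w'),w-w'\rangle=\sum_i\langle q_i,q_i-q_{i-1}\rangle=\tfrac12\|w-w'\|^2.$$

By Lemma 2.1 there is a unique $w\in\mathcal W$ for which $p=p(w)$ satisfies

$$\langle p,w'-w\rangle\ge0,\quad\forall w'\in\mathcal W.\tag{3.3}$$

A common translation of the $p_i$ does not affect (3.3). If $g\ne0$, translate along $g$ to obtain $\langle p,w\rangle=0$. If $g=0$, this equality already holds because $\mathcal W$ is a cone.

Let $y\in(K_0^m+\Delta)^*$. Then $y_i\in K_0^*$ and $\sum_iy_i=tg$ for some real $t$. For $s>|t|$ we have $(y+sw)/(t+s)\in\mathcal W$, so (3.3) gives $\langle p,y\rangle\ge0$. The bipolar theorem yields (3.2). Conversely, (3.1) and (3.2) imply (3.3), which gives the uniqueness. □

**Lemma 3.2.** *Let $x_0\in C$ and $x_i=P_C(x_{i-1}-\varepsilon V_ix_{i-1})$ for $1\le i\le m$. Let $z\perp g$, and let $\xi_i$ satisfy $x^*+z+\varepsilon p_i+\xi_i\in C$. Put*

$$u_i=x_i-x^*-z-\varepsilon p_i,\qquad d_i=u_i-u_{i-1},\qquad b_i=V_ix_{i-1}-V_ix^*.$$

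*Then*

$$\begin{aligned}&\tfrac12\big(\|u_m\|^2-\|u_0\|^2\big)+\tfrac14\sum_i\|d_i\|^2+\varepsilon\sum_i\langle b_i,u_i-\xi_i\rangle+\varepsilon\sum_i\langle w_i,x_i-x^*\rangle\\&\qquad\le\varepsilon\sum_i\langle w_i,\xi_i\rangle+\sum_i\|\xi_i\|^2,\end{aligned}\tag{3.4}$$

*and each term $\langle w_i,x_i-x^*\rangle$ is nonnegative.*

*Proof.* By (3.1), $x_i-x_{i-1}+\varepsilon V_ix_{i-1}=d_i+\varepsilon b_i+\varepsilon w_i$. Hence (2.1) gives

$$\langle d_i+\varepsilon b_i+\varepsilon w_i,u_i-\xi_i\rangle\le0.$$

Sum over $i$ and use

$$2\langle d_i,u_i\rangle=\|u_i\|^2-\|u_{i-1}\|^2+\|d_i\|^2,\qquad\langle d_i,\xi_i\rangle\le\tfrac14\|d_i\|^2+\|\xi_i\|^2,$$

together with $\sum_i\langle w_i,z+\varepsilon p_i\rangle=0$. The last assertion holds because $w_i\in K_0^*$. □

**Theorem 3.1.** *Assume* (H). *There are $\varepsilon_0\in(0,1/\sigma)$ and a function $E$ such that*

$$\|T_\varepsilon^nx-x^*\|\le(1-\sigma\varepsilon)^{n/2}\|x-x^*\|+E(\varepsilon)\tag{3.5}$$

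*for all $x\in C$, $n\ge0$ and $\varepsilon\in(0,\varepsilon_0]$, where:*

*(i) $E(\varepsilon)=o(\varepsilon^{1/2})$;*

*(ii) $E(\varepsilon)=O(\varepsilon^{\theta_\ell})$ if $C$ is a spectrahedron and $\ell$ is the depth.*

*In particular, every fixed point satisfies $\|\bar x_\varepsilon-x^*\|\le E(\varepsilon)$.*

*Proof.* Define

$$\kappa(\varepsilon)=\varepsilon^2+\inf_{z\perp g}\Big\{\|z\|^2+\max_i\operatorname{dist}(x^*+z+\varepsilon p_i,C)\Big\}.$$

The choice $z=0$ shows that $\kappa\le c\varepsilon$ for $\varepsilon\le1$. The proof has three steps.

**Step 1.** *Inequality (3.5) holds with $E=c\sqrt\kappa$.*

Choose $z$ and $\xi_i$ in Lemma 3.2 with $\|z\|^2\le\kappa$ and $\|\xi_i\|\le\kappa$. The right side of (3.4) is then at most $c\varepsilon\kappa$. Put $u=x_0-x^*$ and $R=(\sum_i\|d_i\|^2)^{1/2}+\sqrt\kappa$. Since $\varepsilon\le\sqrt\kappa$, the vectors $x_{i-1}-x_0$, $u_i-\xi_i-u$ and $u_0-u$ all have norm at most $cR$. By (H) and Young's inequality,

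$$\sum_i\langle b_i,u_i-\xi_i\rangle\ge\langle Vx_0-Vx^*,u\rangle-cR\|u\|-cR^2\ge\frac\sigma2\|u_0\|^2-cR^2.$$

Insert this in (3.4). For small $\varepsilon$ the term $c\varepsilon\sum_i\|d_i\|^2$ is absorbed on the left. With $\bar z=x^*+z+\varepsilon p_0$, which does not depend on $x_0$, we obtain

$$\|T_\varepsilon x_0-\bar z\|^2\le(1-\sigma\varepsilon)\|x_0-\bar z\|^2+c\varepsilon\kappa.\tag{3.6}$$

Iterating and using $\|\bar z-x^*\|\le c\sqrt\kappa$ proves (3.5).

**Step 2.** *$\kappa(\varepsilon)=o(\varepsilon)$.*

Fix $\eta>0$. By (3.2) there are $v\perp g$ and $a_i\in\bigcup_{t>0}t(C-x^*)$ with $\|v+p_i-a_i\|\le\eta$. For small $\varepsilon$, all the points $x^*+\varepsilon a_i$ lie in $C$. Taking $z=\varepsilon v$ gives $\kappa\le\varepsilon^2(1+\|v\|^2)+\varepsilon\eta$, and (i) follows.

**Step 3.** *On a spectrahedron, $\kappa(\varepsilon)=O(\varepsilon^{2\theta_\ell})$.*

By Lemma 2.2, $K_\ell^m+\Delta$ is closed. Since $K_0\subset K_\ell$, (3.2) provides $v\perp g$ with $v+p_i\in K_\ell$ for all $i$. For $0<\eta\le1$ put

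$$r_j=\eta^{1-2^{\ell+1-j}},\qquad1\le j\le\ell+1.$$

Then $r_1\ge\dots\ge r_{\ell+1}=1$ and $r_{j+1}^2/r_j=\eta$. The vectors

$$v_{i,j}=v+p_i+\sum_{j<j'\le\ell}r_{j'}f_{j'},\qquad0\le j\le\ell,$$

satisfy $\|v_{i,j}\|\le cr_{j+1}$. Apply (2.3) to the cone $K_{j-1}$ at $f_j$, and rescale by $r_j$. In view of (2.4),

$$\operatorname{dist}(v_{i,j-1},K_{j-1})\le\operatorname{dist}(v_{i,j},K_j)+c\frac{\|v_{i,j}\|^2}{r_j}\le\operatorname{dist}(v_{i,j},K_j)+c\eta.$$

Hence $\operatorname{dist}(v_{i,0},K_0)\le c\eta$. Take $z=\varepsilon(v+\sum_{j\le\ell}r_jf_j)$, which is orthogonal to $g$, and apply (2.3) to $C$ at $x^*$. This gives

$$\kappa(\varepsilon)\le c\big(\varepsilon\eta+\varepsilon^2\eta^{2-2^{\ell+1}}\big).$$

For $\eta=\varepsilon^{1/(2^{\ell+1}-1)}$ both terms in parentheses equal $\varepsilon^{2\theta_\ell}$. □

In finite dimensions, (3.6) and Brouwer's theorem also show that $T_\varepsilon$ has a fixed point for $\varepsilon\le\varepsilon_0$.

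We turn to sharpness. For $\ell\ge1$, write the points of $\mathbf R^{\ell+2}$ as $x=(s_1,\dots,s_\ell,t,h)$, and set $s_{\ell+1}=t$ and $k=\ell+1$. Let $\mathbf e_t,\mathbf e_h$ be the last two coordinate vectors. Define

$$C_\ell=\{x:\mathcal A(x)\succeq0\},\qquad\mathcal A(x)=\begin{pmatrix}s_1&&&s_2/\sqrt2\\&\ddots&&\vdots\\&&s_\ell&s_{\ell+1}/\sqrt2\\s_2/\sqrt2&\cdots&s_{\ell+1}/\sqrt2&h\end{pmatrix}.$$

The cone $C_1$ is isometric to $\mathbf S^2_+$. We use the two mappings

$$V_\pm x=x+\mathbf e_h\pm\mathbf e_t,$$

which are strongly monotone and inverse strongly monotone with constant $1$. Call $(V_1,\dots,V_m)$ *balanced* if half of its members are $V_+$ and half are $V_-$, in any order. For a balanced list on a closed convex cone contained in $\{h\ge0\}$, we have $x^*=0$, and $T_\varepsilon$ is a contraction for $0<\varepsilon\le1$.

**Theorem 3.2.** *(i) Let $C=C_\ell$ with $\ell\geq1$. There is $c_\ell>0$ with the following property. Let $x_0\in C$ and*

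$$x_{n+1}=P_C(x_n-\varepsilon_nV_{\varsigma_n}x_n),\tag{3.7}$$

*with arbitrary signs $\varsigma_n$ and arbitrary $\varepsilon_n\in(0,1]$. Then $\|x_N\|\ge c_\ell N^{-\theta_\ell}$ whenever*

$$\sum_{n<N}\varepsilon_n\ge4+\log\max\{1,\|x_0\|\}.\tag{3.8}$$

*Moreover, every balanced list satisfies $\|\bar x_\varepsilon-x^*\|\ge c\varepsilon^{\theta_\ell}$ for $0<\varepsilon\le1$.*

*(ii) Given a balanced list and a positive function $\omega$ with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, there is a closed convex cone $C\subset\mathbf R^3$ on which $\|\bar x_\varepsilon-x^*\|\ge\omega(\varepsilon)\varepsilon^{1/2}$ along a sequence $\varepsilon\to0$.*

*Proof.* **Step 1.** *An inequality common to both parts.*

Let $C$ be any closed convex cone on which $s_1,\dots,s_\ell$ and $h$ are nonnegative. Suppose that (3.7) and (3.8) hold, and that $\|x_N\|\le r$ with $0<r\le1$. Put

$$\pi_n=\prod_{j=n}^{N-1}(1-\varepsilon_j),\qquad X_n=\pi_nx_n,\qquad\tau_n=\pi_{n+1}\varepsilon_n=\pi_{n+1}-\pi_n.$$

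Since $P_C$ is positively homogeneous, (2.2) gives

$$X_{n+1}=X_n-\tau_n(\mathbf e_h+\varsigma_n\mathbf e_t)+y_n,\qquad y_n\in C^*,\quad y_n\perp X_{n+1}.$$

We denote coordinates by superscripts. Summing over $n<N$, and using $X_N=x_N$ and $X_0\in C$, we get

$$\sum_ny_n^{s_j}\le r\quad(1\le j\le\ell),\qquad\sum_ny_n^h\le2.\tag{3.9}$$

Let $\Phi_n=|X_n^t|+2X_n^h$. The recursion implies both

$$\Phi_{n+1}\le\Phi_n-\tau_n+|y_n^t|+2y_n^h\qquad\text{and}\qquad\tau_n\le\Phi_n+\Phi_{n+1}+|y_n^t|.$$

Thus $\tau_n\le\Phi_n-\Phi_{n+1}+|y_n^t|+2\min\{y_n^h,\Phi_{n+1}\}$. By (3.8), $\sum_n\tau_n\ge1-e^{-4}$ and $\Phi_0\le3e^{-4}$. Consequently,

$$0.9\le\sum_n|y_n^t|+2\sum_n\min\{y_n^h,\Phi_{n+1}\}.\tag{3.10}$$

For both cones below we shall see that $y_n^{s_1}\ge0$, and then $X_n^{s_1}\le r$ for all $n\le N$.

**Step 2.** *Proof of (i).*

Some $\mathcal A(x)$ is positive definite, so $C_\ell^*=\mathcal A^*(\mathbf S^k_+)$. Write $y_n=\mathcal A^*(Y_n)$ with $Y_n\succeq0$. The coordinates of $y=\mathcal A^*(Y)$ are

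$$y^{s_1}=Y_{11},\qquad y^{s_j}=Y_{jj}+\sqrt2\,Y_{j-1,k}\ \ (2\le j\le\ell),\qquad y^t=\sqrt2\,Y_{\ell k},\qquad y^h=Y_{kk}.$$

For $\bar Y=\sum_nY_n\succeq0$, (3.9) yields

$$\bar Y_{kk}\le2,\qquad\bar Y_{11}\le r,\qquad\bar Y_{jj}\le r+2\bar Y_{j-1,j-1}^{1/2}\quad(2\le j\le\ell).$$

By induction and the Cauchy–Schwarz inequality,

$$\bar Y_{jj}\le9r^{2^{1-j}}\quad(j\le\ell),\qquad\sum_n|y_n^t|\le(2\bar Y_{\ell\ell}\bar Y_{kk})^{1/2}\le6r^{2^{-\ell}}.\tag{3.11}$$

Call $n$ *good* if $Y=Y_n$ satisfies $Y_{kk}>0$ and $Y_{jj}\le90\ell\,r^{2^{1-j}}Y_{kk}$ for all $j\le\ell$. By (3.11), the sum of $y_n^h$ over the other indices is at most $0.1$.

For a good $n$ we have $|Y_{jk}|\le cr^{2^{-j}}Y_{kk}$. Since $y_n\perp X_{n+1}$, we also have $\mathcal A(X_{n+1})Y=0$. In the coordinates of $X_{n+1}$, the last column of this identity reads

$$s_{j+1}=-\sqrt2\,s_j\frac{Y_{jk}}{Y_{kk}}\quad(j\le\ell),\qquad h=-\frac1{\sqrt2}\sum_{j\le\ell}s_{j+1}\frac{Y_{jk}}{Y_{kk}}.$$

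Starting from $s_1\le r$, we obtain $|s_{j+1}|\le cr^{2-2^{-j}}$, and then $h\le cr^2$. As $2-2^{-\ell}=1/\theta_\ell$, this gives $\Phi_{n+1}\le cr^{1/\theta_\ell}$. Now (3.10) becomes

$$0.7\le6r^{2^{-\ell}}+cNr^{1/\theta_\ell},$$

with $c$ depending only on $\ell$. Hence $r\ge c_\ell N^{-\theta_\ell}$, where we may take $c_\ell\le1$. This proves the first assertion.

For the second, we may assume $\|\bar x_\varepsilon\|\le1$. Start at $\bar x_\varepsilon$, and let $N$ be the least multiple of $m$ with $N\varepsilon\ge4$. Then $x_N=\bar x_\varepsilon$ and $N\le(4+m)/\varepsilon$, so the first assertion applies.

**Step 3.** *Proof of (ii).*

Put $q_j=10^{-j}$. Choose multiples $N_j\geq4$ of $m$, growing so fast that $a_j=(q_jN_j)^{-1/2}$ decreases to zero and $\omega(4/N_j)\le\sqrt{q_j}/20$. Let

$$C=\{(s,t,h):s\ge0,\ h\ge0,\ h\ge q_j(|t|-a_js)\ \ \forall j\ge1\}.$$

The vectors $(1,0,0)$, $(0,0,1)$ and $(q_ja_j,\pm q_j,1)$ form a compact set on which $s+h\ge1$. The convex cone they generate is therefore closed and equals $C^*$. Write each $y_n$ as a finite combination of them with positive coefficients. Every generator used is orthogonal to $X_{n+1}$. By (3.9), $\sum_n|y_n^t|\le2q_1=0.2$.

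Fix $J$, and call $n$ *good* if its combination uses $(0,0,1)$ or a generator with $j>J$. For the other indices, $y_n^s\ge q_Ja_Jy_n^h$, so their $y_n^h$ sum to at most $r/(q_Ja_J)$. For a good $n$, the coordinates of $X_{n+1}$ satisfy

$$q_J(|t|-a_Js)\le h\le q_J|t|/10.$$

Since $s\le r$, this implies $\Phi_{n+1}\le2a_Jr$. With $N=N_J$, (3.10) gives

$$0.7\le\frac{2r}{q_Ja_J}+4N_Ja_Jr=6r\sqrt{N_J/q_J}.$$

Apply this to the periodic orbit starting at $\bar x_\varepsilon$, where $\varepsilon=4/N_J$. Either $\|\bar x_\varepsilon\|>1$, or (3.8) holds and the last inequality applies. In both cases $\|\bar x_\varepsilon\|\ge\sqrt{q_J\varepsilon}/20\ge\omega(\varepsilon)\varepsilon^{1/2}$. □

The next theorem determines when no accuracy is lost.

**Theorem 3.3.** *Let $C$ be a spectrahedron, and fix $x^*\in C$ and $g\in K_0^*$. The following are equivalent:*

*(i) $\|\bar x_\varepsilon-x^*\|=O(\varepsilon)$ for all $m$ and all $V_1,\dots,V_m$ satisfying* (H) *and $Vx^*=g$;*

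*(ii) the cone $K_0-L_0$ is closed.*

*Proof.* Assume (ii). Then $L_1=L_0-L_0$ is a subspace. By Lemma 2.2 and (3.2), $v+p_i\in K_0-L_0$ for some $v\perp g$ and all $i$. Adding a suitable element of $L_0$ to $v$, we get $v+p_i\in K_0$ for all $i$. With $z=\varepsilon v$, (2.3) gives $\kappa(\varepsilon)=O(\varepsilon^2)$, and Step 1 of Theorem 3.1 proves (i).

Conversely, assume (i) and let $a\in\overline{K_0-L_0}$. Take $m=2$ and

$$V_1x=x-x^*-a,\qquad V_2x=x-x^*+g+a.$$

Along a sequence, $(\bar x_\varepsilon-x^*)/\varepsilon$ converges to some $X_0$. The sets $(C-x^*)/\varepsilon$ increase as $\varepsilon\downarrow0$ and have union dense in $K_0$, so their projections converge to $P_{K_0}$. Hence

$$X_1:=P_{K_0}(X_0+a),\qquad X_0=P_{K_0}(X_1-g-a).$$

By (2.2), the vectors $y_1=X_1-X_0-a$ and $y_2=g-y_1$ lie in $K_0^*$, with $y_1\perp X_1$ and $y_2\perp X_0$. Their sum vanishes on $L_0$, so each of them does. Thus $\langle y_1,a\rangle\ge0$, and

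$$\|y_1\|^2=-\langle y_1,X_0\rangle-\langle y_1,a\rangle\le0.$$

It follows that $y_2=g$, $X_0\in L_0$ and $a=X_1-X_0\in K_0-L_0$. □

Finally, let $C=\mathbf S^k_+$, with the blocks (2.5). The matrices $w_i$ are positive semidefinite and sum to $g$, so we may identify them, and $g$, with their $33$ blocks. Note that $g$ is then invertible. By Lemma 2.2, Lemma 2.4(c) and (2.6), a common translation orthogonal to $g$ makes $(p_i)_{33}\succeq0$. A further translation in the $23$ and $32$ blocks gives

$$\sum_i(p_i)_{23}w_i=0.\tag{3.12}$$

Put $\Lambda=(x^*)_{11}\succ0$ and $M=\sum_i(p_i)_{23}w_i(p_i)_{32}\succeq0$. For $U\in L_0$ define

$$\Psi(U)=\operatorname{tr}(gU_{31}\Lambda^{-1}U_{13})+\lim_{\delta\downarrow0}\operatorname{tr}\big(M(U_{22}+\delta I)^{-1}\big)\in[0,\infty].\tag{3.13}$$

**Theorem 3.4.** *Let $C=\mathbf S^k_+$, assume* (H), *and suppose that $Vx=g+D(x-x^*)+o(\|x-x^*\|)$ on $C$ for a linear mapping $D$. Then*

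$$\bar x_\varepsilon=x^*+\varepsilon^{2/3}Z+o(\varepsilon^{2/3}),$$

*where $Z$ is the unique element of $L_0$ satisfying*

$$\langle DZ,Z-U\rangle+\Psi(Z)\le\Psi(U),\quad\forall U\in L_0.\tag{3.14}$$

*One has $Z=0$ exactly when $M=0$. If $D=aI$ with $a>0$, then $Z_{22}=(M/a)^{1/3}$ and all other blocks of $Z$ vanish.*

*Proof.* By Theorem 3.1 and Lemma 2.4(c), $\varepsilon^{-2/3}(\bar x_\varepsilon-x^*)$ is bounded. We work along a sequence on which it converges to some $Z\in K_0$. Apply Lemma 3.2 with $x_0=\bar x_\varepsilon$, so that $u_m=u_0$. Since $x_i-x_{i-1}=O(\varepsilon)$, each $\varepsilon^{-2/3}(x_i-x^*)$ tends to $Z$.

**Step 1.** *An upper estimate for $\sum_i\langle w_i,x_i\rangle$.*

Take $U\in L_0$ with $U_{22}\succ0$, and put $z=\varepsilon^{2/3}U$. Let $W_i$ be the principal submatrix of $x^*+z+\varepsilon p_i$ on the first two summands of (2.5), and let $N_i$ be the block joining these summands to the third. With $\Theta=\operatorname{diag}(I,\varepsilon^{-1/3}I)$,

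$$\Theta W_i\Theta\to\begin{pmatrix}\Lambda&0\\0&U_{22}\end{pmatrix},\qquad\varepsilon^{-2/3}\Theta N_i\to\begin{pmatrix}U_{13}\\(p_i)_{23}\end{pmatrix}.$$

In particular, $W_i\succ0$ for small $\varepsilon$. Let $\xi_i$ have $33$ block $N_i^\top W_i^{-1}N_i$ and all other blocks zero. The matrix $x^*+z+\varepsilon p_i+\xi_i$ has Schur complement $\varepsilon(p_i)_{33}\succeq0$, so it lies in $C$. Moreover,

$$\xi_i=O(\varepsilon^{4/3}),\qquad\varepsilon^{-4/3}\sum_i\langle w_i,\xi_i\rangle\to\Psi(U),\qquad\varepsilon^{-4/3}\sum_i\langle b_i,u_i-\xi_i\rangle\to\langle DZ,Z-U\rangle.$$

Since $\langle w_i,x^*\rangle=0$, (3.4) gives

$$\tfrac14\varepsilon^{-7/3}\sum_i\|d_i\|^2+\varepsilon^{-4/3}\sum_i\langle w_i,x_i\rangle\le\Psi(U)-\langle DZ,Z-U\rangle+o(1).\tag{3.15}$$

Both terms on the left are nonnegative, hence bounded. It follows that $\langle g,Z\rangle=0$, so $Z\in L_0$, and that

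$$x_i=(x_0-\varepsilon p_0)+\varepsilon p_i+O(\varepsilon^{7/6}).\tag{3.16}$$

**Step 2.** *A lower estimate for the same sum.*

Fix $\delta>0$, and put

$$B=(Z_{22}+\delta I)^{-1},\qquad\chi=\operatorname{tr}(gZ_{31}\Lambda^{-1}Z_{13}),\qquad R_i=\begin{pmatrix}-\varepsilon^{2/3}\Lambda^{-1}Z_{13}\\-\varepsilon^{1/3}B(p_i)_{23}\\I\end{pmatrix}.$$

Expand the inequality $\varepsilon^{-4/3}\sum_i\operatorname{tr}(w_iR_i^\top x_iR_i)\ge0$ according to the blocks of $x_i$.

- The $33$ blocks contribute $\varepsilon^{-4/3}\sum_i\langle w_i,x_i\rangle$.
- The $11$ blocks contribute $\chi+o(1)$, and the $13$ and $31$ blocks contribute $-2\chi+o(1)$.
- The $12$ and $21$ blocks contribute $O(\varepsilon^{1/3})$.
- The $22$ blocks contribute $\operatorname{tr}(BZ_{22}BM)+o(1)\le\operatorname{tr}(BM)+o(1)$.
- The $23$ and $32$ blocks contribute $-2\operatorname{tr}(BM)+o(1)$. Here we use (3.16), whose first term drops out by (3.12).

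Therefore $\liminf\varepsilon^{-4/3}\sum_i\langle w_i,x_i\rangle\ge\chi+\operatorname{tr}(BM)$. As $\delta\downarrow0$, the right side tends to $\Psi(Z)$.

**Step 3.** *Identification of the limit.*

Step 2 and (3.15) prove (3.14) when $U_{22}\succ0$. Replacing $U_{22}$ by $U_{22}+\delta I$ extends it to all of $L_0$. Strong monotonicity of $V$ passes to $D$ on $K_0$. Every solution of (3.14) has finite $\Psi$, so adding the inequalities for two solutions shows that they coincide. Hence the whole family converges to $Z$.

If $M=0$, then $0$ solves (3.14). If $M\ne0$, then $\Psi(0)=\infty$, so $Z\ne0$. Finally, let $D=aI$ and $Y=(M/a)^{1/3}$. For the stated matrix $Z$ we have $\Psi(Z)=a\operatorname{tr}Y^2$, and (3.14) follows from

$$\operatorname{tr}(Y^3U_{22}^{-1})-2\operatorname{tr}Y^2+\operatorname{tr}(YU_{22})=\|U_{22}^{-1/2}Y^{3/2}-U_{22}^{1/2}Y^{1/2}\|^2\ge0$$

for $U_{22}\succ0$, together with the same approximation. □

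We now apply these results to scheme (1.3) and to decreasing step sizes.

**Corollary 3.1.** *Let $C$ be bounded. Let $A_1,A_2,B_1,B_2$ be inverse strongly monotone, with at least one of them strongly monotone. Run* (1.3) *with $S=I$, $\alpha_n\to0$, $\limsup_n\beta_n<1$, and step sizes $\varepsilon\lambda_i,\varepsilon\mu_i$. For small $\varepsilon$, whether or not the systems have a common solution, $x_n$ converges strongly to the unique fixed point $\bar x_\varepsilon$ of $GF$. Its distance from the solution of* (1.1) *for the mapping* (1.4) *is $o(\varepsilon^{1/2})$ in general, $O(\varepsilon^{\theta_\ell})$ on a spectrahedron with depth $\ell$, and $O(\varepsilon)$ on a polytope.*

*Proof.* If $A$ is $\hat\alpha$-inverse strongly monotone, then

$$\|(I-\lambda A)x-(I-\lambda A)y\|^2\le\|x-y\|^2-\lambda(2\hat\alpha-\lambda)\|Ax-Ay\|^2.$$

For small $\varepsilon$, all factors of $GF$ are thus nonexpansive and one is a contraction. Let $q<1$ be a Lipschitz constant of $GF$. By (1.3),

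$$\|x_{n+1}-\bar x_\varepsilon\|\le\big(1-(1-q)(1-\beta_n)\big)\|x_n-\bar x_\varepsilon\|+\alpha_n\operatorname{diam}C,$$

so $x_n\to\bar x_\varepsilon$. Theorem 3.1 and Lemma 2.4 give the estimates. □

**Corollary 3.2.** *Assume* (H), *and let $C$ be a spectrahedron with depth $\ell$. For $j=0,1,\dots$, apply $T_{\varepsilon_j}$ exactly $\lceil3/(\sigma\varepsilon_j)\rceil$ times, where $\varepsilon_j=2^{-j}\varepsilon_0$. The error after $N$ passes is $O(N^{-\theta_\ell})$. On $C_\ell$, $\ell\geq1$, every sequence* (3.7) *with $\varepsilon_n\in(0,1]$ and $\sum_n\varepsilon_n=\infty$ satisfies $\liminf_NN^{\theta_\ell}\|x_N\|\ge c_\ell$.*

*Proof.* Let $r_j$ be the error at the start of stage $j$. By (3.5), $r_{j+1}\le r_j/4+c\varepsilon_j^{\theta_\ell}$, so $r_j=O(\varepsilon_j^{\theta_\ell})$. The same bound holds throughout the stage, during which $\varepsilon_j=O(1/N)$. The lower bound follows from Theorem 3.2(i). □

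**Remark 3.1.** The lower bounds for $\bar x_\varepsilon$ persist on bounded sets, as required in [1]. For small $\varepsilon$ the whole cycle lies in the unit ball, so it remains the cycle after the cone is intersected with that ball. The example on $C_1\cong\mathbf S^2_+$ also embeds in $\mathbf S^k_+$ for every $k\ge2$, because the projection preserves matrices supported on a principal $2\times2$ block. Thus $2/3$ is the sharp exponent on each of these cones.

**Remark 3.2.** One might try to cancel the error of the first system by taking the second to be its reversal, a device studied for unconstrained problems in [18]. For $C=\mathbf R^3$, direct computation gives the errors

$$\frac{\varepsilon}{2-\varepsilon}\quad\text{for }(V_+,V_-,V_+,V_-),\qquad\frac{\varepsilon^2}{1+(1-\varepsilon)^2}\quad\text{for }(V_+,V_-,V_-,V_+).$$

On $C_1$, conditions (3.1) and (3.2) hold with $w_i=\mathbf e_h$ and $p_i-p_{i-1}=\mp\mathbf e_t$ when $V_i=V_\pm$. Here $D=4I$, and $M$ equals $1/2$ for the first list and $1$ for the second. By Theorem 3.4 the errors are asymptotic to $8^{-1/3}\varepsilon^{2/3}$ and $4^{-1/3}\varepsilon^{2/3}$. In this example, reversing the second system gains a full order without the constraint, but increases the error on the semidefinite cone by the asymptotic factor $2^{1/3}$.

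## References

1. Ceng, LC, Wong, MM, Latif, A: Generalized extragradient iterative method for systems of variational inequalities. J Inequal Appl. **2012**, 88 (2012)
2. Ceng, LC, Wang, CY, Yao, JC: Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities. Math Methods Oper Res. **67**, 375–390 (2008)
3. Lions, JL, Stampacchia, G: Variational inequalities. Commun Pure Appl Math. **20** (1967)
4. Passty, GB: Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. J Math Anal Appl. **72**, 383–390 (1979)
5. Baillon, JB, Combettes, PL, Cominetti, R: Asymptotic behavior of compositions of under-relaxed nonexpansive operators. J Dyn Games. **1**, 331–346 (2014). arXiv:1304.7078
6. Cominetti, R, Roshchina, V, Williamson, A: A counterexample to De Pierro's conjecture on the convergence of under-relaxed cyclic projections. Optimization. **68**, 3–12 (2019). arXiv:1801.03216
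7. Nedić, A, Bertsekas, DP: Convergence rate of incremental subgradient algorithms. In: Uryasev, S, Pardalos, PM (eds.) Stochastic Optimization: Algorithms and Applications. Kluwer, Dordrecht (2001)
8. Luo, ZQ: On the convergence of the LMS algorithm with adaptive learning rate for linear feedforward networks. Neural Comput. **3**, 226–245 (1991)
9. Gürbüzbalaban, M, Ozdaglar, A, Parrilo, PA: Convergence rate of incremental gradient and incremental Newton methods. SIAM J Optim. **29**, 2542–2565 (2019)
10. Mishchenko, K, Khaled, A, Richtárik, P: Proximal and federated random reshuffling. In: Proceedings of the 39th International Conference on Machine Learning (2022)
11. Borwein, JM, Wolkowicz, H: Regularizing the abstract convex program. J Math Anal Appl. **83**, 495–530 (1981)
12. Sturm, JF: Error bounds for linear matrix inequalities. SIAM J Optim. **10**, 1228–1248 (2000)
13. Roshchina, V, Tunçel, L: Facially dual complete (nice) cones and lexicographic tangents. SIAM J Optim. **29**, 2363–2387 (2019)
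14. Pataki, G, Touzov, A: How do exponential size solutions arise in semidefinite programming? SIAM J Optim. **34**, 977–1005 (2024)
15. Bauschke, HH, Combettes, PL, Reich, S: The asymptotic behavior of the composition of two resolvents. Nonlinear Anal. **60**, 283–301 (2005)
16. Shapiro, A: First and second order analysis of nonlinear semidefinite programs. Math Program. **77**, 301–320 (1997)
17. Rockafellar, RT: Convex Analysis. Princeton University Press, Princeton (1970)
18. Rajput, S, Lee, K, Papailiopoulos, D: Permutation-based SGD: is random optimal? In: International Conference on Learning Representations (2022)
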